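# Power-Law Lower Bounds for Smooth Rank-Preserving Gradient Flows, and a Non-Gradient Flow for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

*Keywords:* singular values, quasi-projection, gradient flow, convergence time, Hamiltonian vector field, Eckart–Young theorem.

## Abstract

Let $A$ be a real $m\times n$ matrix with $m\le n$ and with distinct positive singular values. Let $1\le k\le m$ and $d:=m+n-2k$.

*Problem:* Start a rank-preserving flow at a random matrix of rank $k$, uniformly distributed in a fixed large ball. How likely is the solution to be far from the best rank $k$ approximation of $A$ at time $t$?

For the quasi-projection flow studied by Driessel, I show that this probability is at least a constant times $t^{-d/2}$. For every gradient flow given by a $C^2$ preconditioner on the whole matrix space, with range the tangent space to the constant rank surface, it is at least a constant times $t^{-(d+1)}$. Both exponents are sharp when $k=1<n$.

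These bounds fail for flows which are not gradient flows. Adding a Hamiltonian term to the quasi-projection flow gives
$$X'=AA^TX-XA^TA+2XX^T(A-X).$$
This flow still preserves rank and decreases the distance to $A$. Its failure probability decays exponentially unless $m=n=k$. When $n\ge m+k$ and $k<m$, the exact exponential rate is the gap $\sigma_k^2-\sigma_{k+1}^2$ between squared singular values.

## Table of Contents

- Introduction
- Setting Up the Differential Equations
- Properties of the Gradient Flows
- Properties of the Corrected Flow
- Appendix: Asymptotic Phase
- References

## 1. Introduction

Give $\mathbb R^{m\times n}$ the Frobenius inner product and norm. After transposing if necessary, assume $m\le n$. Throughout, $A$ has singular values $\sigma_1>\dots>\sigma_m>0$, and $\sigma_{m+1}:=0$. Let $\mathrm{Rank}(j)$ be the manifold of matrices with rank $j$. By Eckart and Young (1936), its closest point to $A$ is the truncated singular value decomposition $A_j$. Fix $1\le k\le m$ and put
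$$R:=A-X,\qquad f(X):=\tfrac12\|R\|^2,\qquad d:=m+n-2k,\qquad g:=\sigma_k^2-\sigma_{k+1}^2 .$$

The tangent space at $X$ to the constant rank surface is the range of $L_X:(P,Q)\mapsto PX+XQ$. Driessel (2007) applies the *quasi-projection* $L_XL_X^*$ to the negative gradient of $f$ and obtains
$$X'=RX^TX+XX^TR. \tag{$*$}$$
The equation goes back to Helmke and Moore (1994) and Helmke and Shayman (1995). Driessel shows that $A_k$ is its only stable equilibrium on $\mathrm{Rank}(k)$. He concludes that almost all solutions converge to $A_k$, and he proposes the flow as a starting point for an efficient algorithm. This raises a quantitative question.

*Problem:* **Reliability of a flow.** Fix $0<\varepsilon\le\sigma_k/2$. Call an initial matrix **late at time $t$** if its solution has $\|X(t)-A_k\|>\varepsilon$. Let $p(t)$ be the fraction, by surface volume, of
$$\mathcal B:=\{X\in\mathrm{Rank}(k):\|X-A\|\le3\|A\|\}$$
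which is late at time $t$. How fast can $p(t)$ decay?

The difficulty comes from $A_{k-1}$. This equilibrium lies on the boundary of $\mathrm{Rank}(k)$, so a classification of the equilibria of rank $k$ does not see it.

A **smooth preconditioner** is a $C^2$ map which assigns to each $X\in\mathbb R^{m\times n}$ a self-adjoint positive semidefinite operator $M(X)$ with the same range as $L_X$. It may depend on $A$ and $k$ in any way. Its **gradient flow** is $X'=M(X)R$. Below, $c$ and $C$ denote positive constants which do not depend on $t$ or on the initial matrix.

**Proposition 1. Lower bound for all smooth gradient flows.** *Let $M$ be a smooth preconditioner.*

*(i) Its gradient flow has $p(t)\ge c\,t^{-(d+1)}$ for large $t$.*

*(ii) Suppose also that $M(X)\succeq c_0L_XL_X^*$ near $A_{k-1}$ for some $c_0>0$. Then there are $K\in\mathcal B$ and $\gamma<\infty$ such that, in each neighborhood of $K$ in $\mathrm{Rank}(k)$, the late matrices have volume at least $c\,t^{-\gamma}$ for large $t$.*

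Part (ii) shows that the slow decay is not caused only by nearly rank-deficient starts. It covers the quasi-projection formed with any inner product on the pairs $(P,Q)$. For $(*)$ itself there is a stronger bound.

**Proposition 2. Lower bound for the quasi-projection flow.** *Let $K:=2A_{k-1}-A_k$. For the flow $(*)$, in each neighborhood of $K$ in $\mathrm{Rank}(k)$, the late matrices have volume at least $c\,t^{-d/2}$ for large $t$. Hence $p(t)\ge c\,t^{-d/2}$.*

The expected time after which a solution stays within $\varepsilon$ of $A_k$ is at least $\int_0^\infty p(t)\,dt$. It is therefore infinite when $d\le2$. This includes the problem of finding the singular matrix closest to a square matrix.

To test the two exponents, consider for $0<\kappa\le2$ the operators
$$M_\kappa(X)Z:=ZX^TX+XX^TZ-(2-\kappa)XZ^TX .$$
They are smooth preconditioners, and $M_2$ gives $(*)$.

**Proposition 3. Sharpness in rank one.** *Let $k=1<n$. The gradient flow of $M_\kappa$ has $p(t)=O(t^{-\gamma})$ for every $\gamma<\min(d/\kappa,\,d+1)$. Thus $p(t)=t^{-d/2+o(1)}$ for $(*)$, and $p(t)=t^{-(d+1)+o(1)}$ when $\kappa\le d/(d+1)$.*

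The main example adds to $(*)$ a term which is orthogonal to the gradient of $f$:
$$X'=RX^TX+XX^TR+(RR^TX-XR^TR). \tag{$**$}$$
I call this the **corrected flow**. Like $(*)$, it is a cubic polynomial vector field whose formula does not involve $k$.

**Proposition 4. Exponential bounds for the corrected flow.** *The flow $(**)$ preserves rank. At every matrix it decreases $f$ at the same rate as $(*)$.*

*(i) If $d>0$, then $p(t)\le Ce^{-ct}$, and almost every solution in $\mathcal B$ converges to $A_k$.*

*(ii) Let $n\ge m+k$. If $X(0)$ has rank $k$ and, in singular vector coordinates for $A$, its upper right $k\times k$ block is invertible, then $\|X(t)-A_k\|=O(\sqrt t\,e^{-gt})$ as $t\to\infty$. Moreover $p(t)=O(e^{-\theta gt})$ for every $\theta<1$.*

*(iii) If $k<m$, then $p(t)\ge c\,e^{-gt}$ for large $t$.*

The condition $n\ge m+k$ can always be met by appending at most $k$ zero columns to $A$. The case $d=0$ means $m=n=k$. There no rank-preserving flow converges almost globally, because the determinant cannot change sign.

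*Remark:* I do not prove upper bounds matching Propositions 1 and 2 when $k>1$. I also do not determine the exponential rate of $(**)$ when $n<m+k$. Proposition 1 does not apply to flows on matrix factors, or to singular preconditioners such as the orthogonal projection used by Feppon and Lermusiaux (2018).

Rank loss has received much attention since 2007. Bah, Rauhut, Terstiege and Westdickenberg (2022) prove that deep linear networks almost always converge to a minimizer of some fixed rank, which may be too small. Hou, Li and Zhang (2021) exclude, almost surely, limits of rank $k-1$ for a Riemannian flow on semidefinite matrices. They rescale time by the smallest singular value, as I do below. Levin, Kileel and Boumal (2021) study the failure of first-order methods at rank-deficient points.

In deep factorizations, small singular values are known to grow on power-law time scales; see Arora, Cohen, Hu and Luo (2019) and Jacot et al. (2021). Proposition 1(i) shows that smoothness and self-adjointness force the same mechanism. Exponential convergence outside an explicit exceptional set is known for Oja's flow and for symmetric factorization; see Yan, Helmke and Moore (1994) and Mohammadi et al. (2024). The latter paper also separates slow and fast motion by a Schur complement. The idea of accelerating a gradient system with a conservative drift appears in Hwang, Hwang-Ma and Sheu (1993). I have not found the lower bounds above, or the flow $(**)$, in the literature.

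*Contents summary:* Section 2 describes volumes on $\mathrm{Rank}(k)$ and solves the rank one equations. Section 3 proves Propositions 1–3. Section 4 proves Proposition 4 and ends with a small example. The appendix proves a standard fact about slow manifolds in the form needed here.

## 2. Setting Up the Differential Equations

Choose orthonormal bases in which $A=(\Sigma\ \ 0)$ with $\Sigma=\mathrm{Diag}(\sigma_1,\dots,\sigma_m)$. We write $x\asymp y$ for $cy\le x\le Cy$.

The field $M(X)R$ is tangent to every constant rank surface, so its flow preserves rank. Since $f'=-\langle R,M(X)R\rangle\le0$, solutions exist for all positive times. We have $L_X^*Z=(ZX^T,X^TZ)$, so for $(*)$
$$f'=-\|RX^T\|^2-\|X^TR\|^2 . \tag{1}$$
Driessel (2007, Propositions 9–11 and their proofs) shows that this expression vanishes exactly at the matrices
$$A_I:=\sum_{i\in I}\sigma_ie_ie_i^T,\qquad I\subseteq\{1,\dots,m\}.$$

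**Proposition 5. Quadratic growth.** *If $1\le j\le m$ and $X$ has rank at most $j$, then*
$$2\big(f(X)-f(A_j)\big)\ge(1-\sigma_{j+1}/\sigma_j)\,\|X-A_j\|^2 .$$

*Proof.* The left side equals $\|X-A_j\|^2-2\langle A-A_j,X\rangle$, which settles the case $j=m$. For $j<m$, the matrix $A_j$ is also a best rank $j$ approximation of $A_j+(\sigma_j/\sigma_{j+1})(A-A_j)$. This says that $2\langle A-A_j,X\rangle\le(\sigma_{j+1}/\sigma_j)\|X-A_j\|^2$. ∎

We need two descriptions of volume. The first is local, near $E:=A_{k-1}$. Split $X$ into blocks after row and column $k-1$. Then
$$y:=(X_{11}-E_{11},\,X_{12},\,X_{21}),\qquad S:=X_{22}-X_{21}X_{11}^{-1}X_{12}$$
are smooth coordinates near $E$, and $X$ has rank $k$ exactly when $S$ has rank one. (If $k=1$, there is no $y$ and $S=X$.) These rank one matrices $S$ form a cone of dimension $d+1$. Hence, in a small fixed neighborhood of $E$, and for small $r$,
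$$\mathrm{vol}\{X\in\mathrm{Rank}(k):\mathrm{dist}(X,\mathrm{Rank}(k-1))\le r\}\asymp r^{d+1}. \tag{2}$$

The second description is global. Let $\mathcal M$ be the manifold of pairs $(\mathcal U,X)$, where $\mathcal U\subseteq\mathbb R^m$ is a $k$-dimensional subspace containing the columns of $X$. The projection to $X$ is smooth and is a diffeomorphism over $\mathrm{Rank}(k)$. The set $\mathcal K\subset\mathcal M$ defined by $\|X-A\|\le3\|A\|$ is compact. So surface volume on $\mathcal B$ is at most a constant times any fixed smooth volume on $\mathcal K$.

In particular, surface volume on $\mathcal B$ is at most a constant times the law of $UZ$. Here $U$ is a uniformly random $m\times k$ matrix with orthonormal columns, and $Z$ is independent and uniform in the ball of radius $4\|A\|$ in $\mathbb R^{k\times n}$.

We turn to $M_\kappa$. It is self-adjoint and its values are tangent. By the Cauchy–Schwarz inequality, $|\langle Z,XZ^TX\rangle|$ is at most both $\|ZX^T\|^2$ and $\|X^TZ\|^2$. Thus $M_\kappa\succeq(\kappa/2)L_XL_X^*$, and $M_\kappa$ is a smooth preconditioner.

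**Proposition 6. Rank one solutions.** *Let $X=suv^T$ solve $X'=M_\kappa(X)R$, with $s>0$ and unit vectors $u,v$. Put $a:=u^TAv$. Define a new time by $d\tau=s\,dt$, and denote $d/d\tau$ by a dot. Let*
$$\dot\xi=A\eta,\qquad\dot\eta=A^T\xi,\qquad(\xi,\eta)(0)=(u_0,v_0).$$
*Then $h:=|\xi|^2=|\eta|^2$ and $(u,v)=(\xi,\eta)/\sqrt h$. Also $\dot h=2ah$, $\ \dot s=\kappa s(a-s)$, and*
$$\frac1s=h^{-\kappa/2}\Big(\frac1{s_0}+\kappa\int_0^\tau h^{\kappa/2}\Big). \tag{3}$$
*For each $\tau$, the mean of $h(\tau)^{-(m+n-2)/2}$ over all pairs of unit vectors $(u_0,v_0)$ equals one.*

*Proof.* Substitution gives
$$X'=s^2\big[(Av-au)v^T+u(A^Tu-av)^T+\kappa(a-s)uv^T\big].$$
Hence $\dot u=Av-au$, $\ \dot v=A^Tu-av$ and $\dot s=\kappa s(a-s)$. The linear system conserves $|\xi|^2-|\eta|^2$, and its normalized solution satisfies these equations for $u$ and $v$. It follows that $\dot h=2ah$. The derivative of $h^{\kappa/2}/s$ is then $\kappa h^{\kappa/2}$, which gives (3).

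On the product of spheres, the field $(\dot u,\dot v)$ has divergence $-(m+n-2)a$. Its time $\tau$ map therefore has Jacobian $h^{-(m+n-2)/2}$. This map is a diffeomorphism, so its Jacobian has mean one. ∎

## 3. Properties of the Gradient Flows

Let $M$ be a smooth preconditioner. Put $F(X):=M(X)R$ and $|Z|_X:=\langle Z,M(X)Z\rangle^{1/2}$.

Let $N$ be a sufficiently small closed ball about $E$, of radius at most $\sigma_k/4$. A solution is late whenever it is in $N$. Each $X\in N$ of rank $k$ has the form
$$X=B+suv^T .$$
Here $B=\Pi(X)$ is the nearest point of $\mathrm{Rank}(k-1)$, the number $s$ is the $k$th singular value of $X$, and the unit matrix $uv^T$ is normal to $\mathrm{Rank}(k-1)$ at $B$. The map $\Pi$ is smooth on $N$.

Let $G$ be the tangential part of $A-B$ at $B$, and put $w:=(f(B)-f(E))^{1/2}$. By Proposition 5, $E$ is a nondegenerate minimum of $f$ on $\mathrm{Rank}(k-1)$. Therefore
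$$w\asymp\|B-E\|\asymp\|G\|,\qquad\|X-E\|\asymp w+s .$$
(If $k=1$, then $B$, $G$ and $w$ vanish.)

**Proposition 7. Slow motion near the boundary.** *Along a solution of rank $k$ in $N$, for almost every $t$,*
$$w'\le-cw+Cs,\qquad|s'|\le Cs(w+s).$$

*Proof.* Let $Z$ be normal at $B$, so that $M(B)Z=0$. The $C^2$ function $\lambda\mapsto\langle Z,M(B+\lambda uv^T)Z\rangle$ is nonnegative for both signs of $\lambda$ and vanishes at zero. Hence
$$|Z|_X\le Cs\|Z\| .$$
Both $uv^T$ and $R-G$ are normal at $B$. Thus $|uv^T|_X\le Cs$ and $|R|_X\le C(w+s)$. Since $s'=\langle uv^T,M(X)R\rangle$, the Cauchy–Schwarz inequality for $M(X)$ gives the second estimate. This step uses self-adjointness.

Next, $F(B)=M(B)G$ is tangent at $B$, so
$$B'=D\Pi(X)F(X)=M(B)G+O(s).$$
Near $E$, the operator $M(B)$ is uniformly positive on the tangent space at $B$. Therefore $(w^2)'=-\langle G,B'\rangle\le-cw^2+Csw$. The function $w$ is Lipschitz, so the first estimate follows. ∎

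*Proof of Proposition 1(i).* Start with $w\le\delta$ and $s=s_0\le\delta$, where $\delta$ is small. As long as $s\le2s_0$, Proposition 7 gives $w\le\delta e^{-ct}+Cs_0$. So the solution remains in $N$, and
$$\log(s/s_0)\le C(\delta+s_0t).$$
For small $\delta$ it follows that $s<2s_0$ up to time $\delta/s_0$. Thus, for $t\ge1$, every start with $w\le\delta$ and $s_0\le\delta/t$ is late at time $t$. Now use (2). ∎

*Proof of Proposition 1(ii).* Put
$$\phi:=f(X)-f(E)=w^2-s\,u^TAv+s^2/2 .$$
By orthogonality,
$$\|L_X^*R\|^2\ge\|L_B^*G\|^2+s^2|A^Tu-sv|^2 .$$
Since $m\le n$, we have $|A^Tu|\ge\sigma_m$. The extra hypothesis on $M$ now gives, for small $N$,
$$\phi'\le-c(w^2+s^2). \tag{4}$$

*Claim: Some solution of rank $k$ stays in $N$, with $\phi>0$, for all $t\ge0$.*

The argument is of Ważewski type. Let $\mathcal L$ be the closed manifold of unit rank one matrices normal to $\mathrm{Rank}(k-1)$ at $E$. For $X\in N$ of rank $k$, project $uv^T$ onto this normal space and normalize. This defines a continuous map $\Theta$ into $\mathcal L$, with $\Theta(X)=uv^T+O(\|X-E\|)$.

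If $\phi(X)\le0$, then $u^TAv>0$. For small $N$ this excludes $\Theta(X)=-e_ke_k^T$, because $\langle A,-e_ke_k^T\rangle=-\sigma_k$.

Consider the solutions from $E+\delta\ell$ with $\ell\in\mathcal L$. Initially $\phi\le C\delta$. The speed is bounded, so by (4) any passage from the half-radius ball to the boundary of $N$ lowers $\phi$ by a fixed amount. Hence, for small $\delta$, these solutions stay in $N$ while $\phi>0$.

Let $t(\ell)\ge0$ be the first time at which $\phi\le0$, and suppose that it is always finite. It is continuous in $\ell$ because $\phi'<0$. Follow each solution up to time $t(\ell)$ and apply $\Theta$. This gives a homotopy from the identity of $\mathcal L$ to a map which is not onto. The mod 2 degree forbids such a homotopy, and the claim follows.

Let $X(t)$ be the solution in the claim and put $K:=X(0)$.

*Claim: $\int_0^t\|X-E\|\le C\log(2+t)$.*

Since $0<\phi\le C(w+s)$, inequality (4) gives $\phi'\le-c\phi^2$. Hence $\phi(t)\le C/t$. By (4) and the Cauchy–Schwarz inequality,
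$$\int_t^{2t}\|X-E\|\le C\,(t\,\phi(t))^{1/2}\le C .$$
Sum over dyadic intervals.

*Claim: With $J:=DF(E)$, the operators $e^{tJ}$, $t\ge0$, are uniformly bounded.*

Let $T$ be the tangent space to $\mathrm{Rank}(k-1)$ at $E$, and fix $Z\perp T$. As in Proposition 7, $|Z|_Y=O(\|Y-E\|)$ for all matrices $Y$ near $E$. Since $A-E\perp T$, also $|A-Y|_Y=O(\|Y-E\|)$. Hence $\langle Z,F(Y)\rangle=O(\|Y-E\|^2)$, and the range of $J$ lies in $T$.

On $T$, the map $-J$ is the product of two positive definite operators: $M(E)$ and the Hessian of $f$ on $\mathrm{Rank}(k-1)$. So $J|_T$ has negative eigenvalues and $\mathbb R^{m\times n}=T\oplus\ker J$. This proves the claim.

Now let $X+\Delta$ be another solution. Then
$$\Delta'=J\Delta+O\big((\|X-E\|+\|\Delta\|)\,\|\Delta\|\big).$$
Fix a large $t$. On $[0,t]$, as long as $\|\Delta\|\le1/t$, variation of constants and Gronwall's inequality give $\|\Delta\|\le Ct^{C}\|\Delta(0)\|$. So there is an exponent $\gamma_0$ such that $\|\Delta(0)\|\le t^{-\gamma_0}$ implies $\|\Delta\|\le1/t$ on all of $[0,t]$. The ball of radius $t^{-\gamma_0}$ about $K$ in $\mathrm{Rank}(k)$ is therefore late at time $t$. Take $\gamma:=\gamma_0\,k(m+n-k)$. ∎

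*Proof of Proposition 2.* We use the coordinates $(y,S)$ of Section 2. Equation $(*)$ has the form $X'=PX+XQ$ with $P=RX^T$ and $Q=X^TR$. Differentiating the Schur complement gives
$$S'=(P_{22}-X_{21}X_{11}^{-1}P_{12})\,S+S\,(Q_{22}-Q_{21}X_{11}^{-1}X_{12}).$$
Write
$$S=\lambda\begin{pmatrix}1\\\alpha\end{pmatrix}\begin{pmatrix}1\\\beta\end{pmatrix}^{T},\qquad z:=(\lambda,\alpha,\beta)\in\mathbb R^{d+1}.$$
The equation for $S$ acts linearly on each factor. So the equations for $(y,z)$ are smooth near the origin, including at $\lambda=0$.

The set $y=0$ is invariant. On it, $S$ satisfies $(*)$ with $A$ replaced by its lower right block, whose largest singular value is $\sigma:=\sigma_k$. There $\lambda'=O(\lambda^2)$, while $\alpha'$ and $\beta'$ are $O(|\lambda|(|\alpha|+|\beta|))$. The linear part of the equation for $y$ is $J|_T$, which has negative eigenvalues. Thus Proposition 10 of the appendix applies.

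*Claim: Let $\delta$ be small. In the set $y=0$, each neighborhood of $z=(-\delta,0,0)$ contains, for large $t$, a set of volume at least $c\,t^{-d/2}$ whose solutions have $|z|\le10\delta$ up to time $t$.*

Apply Proposition 6 to $S=suv^T$, with $\kappa=2$, with $s_0$ near $\delta$, and with first coordinates $u_1>0>v_1$. Let $\zeta\in\mathbb R^d$ collect the coordinates of $\xi$ and $\eta$ other than the first ones. Then $\dot\zeta=H\zeta$, where $H$ is symmetric with trace zero and operator norm $\sigma_{k+1}<\sigma$. The pair $(s_0,\zeta(0))$ is a smooth coordinate system for the initial data.

Given $\tau_*$, take all $\zeta(0)$ for which
$$|\zeta(\tau_*)|\le\delta e^{-\sigma\tau_*}.$$
Since $H$ has trace zero, this set has volume $c\,e^{-d\sigma\tau_*}$. Since $\sigma_{k+1}<\sigma$, it shrinks to the origin as $\tau_*\to\infty$, and $|\zeta(\tau)|\le\delta e^{-\sigma\tau}$ for $0\le\tau\le\tau_*$.

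The first coordinates satisfy $\xi_1-\eta_1=(2-O(\delta^2))e^{-\sigma\tau}$. From $|\xi|=|\eta|$ we get $|\xi_1^2-\eta_1^2|\le|\zeta|^2$. So both $\xi_1$ and $-\eta_1$ equal $(1+O(\delta^2))e^{-\sigma\tau}$. By (3),
$$s\le s_0h\le2s_0e^{-2\sigma\tau}.$$
It follows that $|z|\le10\delta$ on $[0,\tau_*]$. The elapsed time is
$$\int_0^{\tau_*}\frac{d\tau}s\ge\frac{e^{2\sigma\tau_*}-1}{4\sigma s_0}.$$
Choosing $e^{2\sigma\tau_*}$ to be a suitable constant times $t$ proves the claim.

By Proposition 10, each sufficiently small value of $y(0)$ has a corresponding set of values $z(0)$, of comparable volume, whose solutions stay in $N$ up to time $t$. Integrate over $y(0)$. We obtain a set of volume at least $c\,t^{-d/2}$, late throughout $[0,t]$, inside any prescribed neighborhood of $E-\delta e_ke_k^T$.

Finally, the solution from $K$ is $E+xe_ke_k^T$, where $x'=2x^2(\sigma-x)$ and $x(0)=-\sigma$. It reaches $x=-\delta$ in finite time. The flow over this time is a local diffeomorphism of $\mathrm{Rank}(k)$, so the estimate pulls back to $K$. This point lies in the interior of $\mathcal B$. ∎

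*Proof of Proposition 3.* Here surface volume is a constant multiple of $s^d\,ds\,du\,dv$, and $s$ is bounded on $\mathcal B$. Discard the starts with $s_0<1/t$, and those whose first coordinates satisfy $|u_1+v_1|<t^{-2(d+1)}$. Since $n\ge2$, the coordinate $v_1$ lies in a given interval of length $r$ with probability $O(\sqrt r)$. So the discarded volume is $O(t^{-(d+1)})$.

The linear system for $(\xi,\eta)$ has the simple largest eigenvalue $\sigma_1$, with eigenvector $(e_1,e_1)$. For the remaining starts, $uv^T$ is therefore within any prescribed distance of $e_1e_1^T$ for all $\tau\ge C\log t$. At the beginning of this range, $s$ is at least a fixed negative power of $t$. The equation $\dot s=\kappa s(a-s)$ then brings $s$ close to $\sigma_1$ in a further interval of length $O(\log t)$, and keeps it there. Hence there is a $\tau_1=C\log t$ such that $\|X-A_1\|\le\varepsilon$ for all $\tau\ge\tau_1$.

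Let $\mu\le1$ be the minimum of $h$ on $[0,\tau_1]$. The function $h$ is a nonnegative combination of exponentials, so it is convex. On $[0,\tau]$ it is thus at most $\max(1,h(\tau))$. By (3), $1/s\le(1/s_0+\kappa\tau)\mu^{-\kappa/2}$. A remaining start which is late at time $t$ must therefore satisfy
$$t\le\int_0^{\tau_1}\frac{d\tau}s\le C(\log t)^2\,s_0^{-1}\mu^{-\kappa/2}.$$

Since $|\dot h|\le2\sigma_1h$, we have $\mu^{-d/2}\le C\sum_jh(j)^{-d/2}$, summed over the integers $0\le j\le\tau_1$. By Proposition 6, the mean of $\mu^{-d/2}$ is $O(\log t)$. For $0<\gamma<\min(d/\kappa,d+1)$, the integral of $(s_0^{-1}\mu^{-\kappa/2})^\gamma$ over $\mathcal B$ is then $O(\log t)$. Markov's inequality gives $p(t)=O(t^{-\gamma}(\log t)^{2\gamma+1})$. Applying this with a slightly larger $\gamma$ removes the logarithm. The matching lower bounds are Propositions 1(i) and 2. ∎

## 4. Properties of the Corrected Flow

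Put $D:=A^TA$, and recall that $AA^T=\Sigma^2$. The useful feature of $(**)$ is that both the column space of $X$ and the kernel of $R$ move by explicit linear flows.

**Proposition 8. Two linear structures.** *Equation $(**)$ is the same as*
$$X'=\Sigma^2X-XD+2XX^TR .$$
*It satisfies (1). Along each solution there are invertible matrices $H(t)$ and $\Gamma(t)$ such that*
$$X(t)=e^{t\Sigma^2}X(0)H(t),\qquad R(t)=\Gamma(t)R(0)e^{-tD}.$$

*Proof.* Add the identities
$$RX^TX+RR^TX=\Sigma^2X-XA^TX,$$
$$XX^TR-XR^TR=2XX^TR-XD+XA^TX$$
to get the first assertion. Cyclicity of the trace gives $\langle R,RR^TX\rangle=\langle R,XR^TR\rangle$, so (1) holds. In particular, solutions exist for all positive times. Since $\Sigma^2A=AD$, we have
$$X'=\Sigma^2X+X(2X^TR-D),\qquad R'=(\Sigma^2-2XX^T)R-RD .$$
Define $H$ and $\Gamma$ by $H'=H(2X^TR-D)$ and $\Gamma'=(\Sigma^2-2XX^T)\Gamma$, starting from the identity. Uniqueness for linear equations gives the two formulas. ∎

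*Remark:* The added term equals $AR^TX-XR^TA$. It is the Hamiltonian field of $f$ for the Lie–Poisson structure of the bracket $[Y,Z]:=YA^TZ-ZA^TY$. Bloch and Iserles (2006) use a bracket of this kind on symmetric matrices. The proofs below do not need this interpretation.

Write $R=(R_1\ \ R_2)$, where $R_1$ consists of the first $k$ columns. Split $D=\mathrm{Diag}(D_1,D_2)$ in the same way.

**Proposition 9. An explicit error bound.** *Let $k<n$, let $X(0)$ have rank $k$, and put $\rho:=\|R(0)\|$. Suppose that $R_1(0)=R_2(0)W$ for some matrix $W$. Then the solution of $(**)$ satisfies*
$$\|X(t)-A_k\|\le4\sigma_k\sqrt{\rho^2/g+\sigma_k^2t}\ \max\Big(1,\frac{2\sigma_k\rho\|W\|}g\Big)\,e^{-gt}.$$

*Proof.* By Proposition 8,
$$R_1(t)=\Gamma(t)R_2(0)We^{-tD_1}=R_2(t)\,e^{tD_2}We^{-tD_1}.$$
The unknown matrix $\Gamma$ has dropped out. Since $\|R(t)\|\le\rho$,
$$\|R_1(t)\|\le\omega(t):=\rho\|W\|e^{-gt}.$$
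So the first $k$ columns of $X$ are within $\omega$ of those of $A$. The $k$th singular value $s$ of $X$ is therefore at least $\sigma_k-\omega$.

Let $P$ be the orthogonal projection onto the column space of $X$. The first $k$ columns of $(I-P)R=(I-P)A$ have norm at most $\omega$. The others have norm at most $\|A-A_k\|$. Hence $\psi:=\|R\|^2-\|A-A_k\|^2$ satisfies
$$\psi\le\|PR\|^2+\omega^2 .$$
By (1), it also satisfies $\psi'\le-2s^2\|PR\|^2$.

Define $t_0$ by $e^{gt_0}=\max(1,2\sigma_k\rho\|W\|/g)$, and put $x:=g(t-t_0)$. For $x\ge0$,
$$\omega\le\frac g{2\sigma_k}e^{-x}\le\frac{\sigma_k}2e^{-x},\qquad s^2\ge\sigma_k^2-2\sigma_k\omega\ge g(1-e^{-x}).$$
Consequently
$$\frac{d\psi}{dx}\le-2(1-e^{-x})\,\psi+\tfrac12\sigma_k^2e^{-2x}.$$
The integrating factor lies between $e^{2x-2}$ and $e^{2x}$. It follows that
$$\psi\le8(\rho^2+\sigma_k^2gt)\,e^{-2x}.$$
This also holds for $t<t_0$, because $\psi\le\rho^2$. Finally, Proposition 5 gives $\|X-A_k\|^2\le(2\sigma_k^2/g)\,\psi$. ∎

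*Proof of Proposition 4.* The opening assertions follow from Proposition 8. We take the three parts in the order (ii), (iii), (i).

*Part (ii).* Write $X(0)=UZ$, where $U$ has $k$ orthonormal columns. Let $U_*$ consist of the first $k$ rows of $U$, and $Z_*$ of the last $k$ columns of $Z$. The upper right block of $X(0)$ is $U_*Z_*$, so both factors are invertible.

Put $Y:=U_*^{-1}\mathrm{Diag}(\sigma_1,\dots,\sigma_k)$. Define an $n\times k$ matrix $V$ as follows. Its first $m$ rows are $\Sigma^{-1}UY$. Its next $n-m-k$ rows are zero. Its last $k$ rows are determined by $ZV=Y$, which is possible because $Z_*$ is invertible. Then
$$AV=UY=X(0)V,$$
and the top $k\times k$ block of $V$ is the identity. Call the remaining block $-W$. We obtain $R_1(0)=R_2(0)W$, so Proposition 9 applies and gives the convergence rate.

On $\mathcal B$ the construction gives $\|W\|\le C\|U_*^{-1}\|\,\|Z_*^{-1}\|$. Take $U$ and $Z$ random and independent, as in Section 2. The norm $\|Z_*^{-1}\|$ is at most the sum of the reciprocal distances from each column of $Z_*$ to the span of the others. Each distance is below $r$ with probability $O(r)$. So $\|Z_*^{-1}\|$ has finite moments of all orders $\theta\in(0,1)$. The same is true of $\|U_*^{-1}\|$, since we may take $U=\hat U(\hat U^T\hat U)^{-1/2}$ with $\hat U$ uniform in a ball.

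By Proposition 9, a start which is late at a large time $t$ has $\|W\|\ge c\,e^{gt}/\sqrt t$. Markov's inequality gives $p(t)=O(t^{\theta/2}e^{-\theta gt})$ for every $\theta\in(0,1)$, which suffices.

*Part (iii).* Suppose that $X$ has rank $k$ and $\|X-A_k\|\le\sigma_k/2$. The first $k$ columns of $X$ then span its column space. Their top $k\times k$ block has smallest singular value at least $\sigma_k/2$, and their bottom block has norm at most $\sigma_k/2$. So in every vector of the column space, the last $m-k$ coordinates have norm at most that of the first $k$.

Let $I:=\{1,\dots,k-1,k+1\}$. For $X(0)$ near $A_I$, the column space contains a unique vector whose first $k+1$ coordinates have the form $(0,\dots,0,\chi,1)$. The function $\chi$ vanishes at $A_I$ and has nonzero differential there. Apply $e^{t\Sigma^2}$ to this vector. By Proposition 8 and the previous paragraph, $X(0)$ is late at time $t$ whenever $|\chi|<e^{-gt}$. This set has volume at least $c\,e^{-gt}$.

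*Part (i).* This is a quantitative version of the usual argument that linearly unstable equilibria are avoided; compare Lee, Simchowitz, Jordan and Recht (2016).

Lift the flow to $\mathcal M$ by setting $\mathcal U(t):=e^{t\Sigma^2}\mathcal U(0)$. The compact set $\mathcal K$ is forward invariant. Let $P$ be the orthogonal projection onto $\mathcal U$, and put
$$\Phi:=f(X)-\mathrm{Trace}(\Sigma^2P).$$
Then $\Phi'=f'-2\|(I-P)\Sigma^2P\|^2$. This is negative except at the finitely many equilibria
$$(\mathrm{span}\{e_j:j\in I'\},\,A_I),\qquad I\subseteq I',\quad|I'|=k .$$
The equilibrium $q_0$ with $I=I'=\{1,\dots,k\}$ is the unique minimum of $\Phi$.

*Claim: The linearization at every equilibrium $q\ne q_0$ has a positive eigenvalue.*

The motion of $\mathcal U$ is autonomous. Its eigenvalues are $\sigma_i^2-\sigma_j^2$ with $i\notin I'$ and $j\in I'$. One of them is positive unless $I'=\{1,\dots,k\}$.

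In the remaining case choose $i\in I'\setminus I$. Since $d>0$, we have $k+1\le n$. The matrix $Z:=e_ie_{k+1}^T$ is tangent to the invariant fiber over $\mathcal U$. The products $ZA_I^T$ and $A_I^TZ$ vanish, so the term $2XX^TR$ has derivative zero in the direction $Z$. The linearization therefore sends $Z$ to
$$\Sigma^2Z-ZD=(\sigma_i^2-\sigma_{k+1}^2)Z .$$
This proves the claim. For the gradient flows of Section 3 there was no positive eigenvalue at $A_{k-1}$.

*Claim: Each equilibrium $q\ne q_0$ has a coordinate ball $N_q$ such that the points which stay in $N_q$ for a time $r$ have volume at most $Ce^{-\nu r}$, where $\nu>0$.*

Split the coordinates into the unstable subspace and the center-stable subspace. For small $\nu$, choose inner products in which the linear part expands the first at rate at least $4\nu$ and the second at rate at most $\nu$. Take $N_q$ so small that the nonlinear part has Lipschitz constant at most $\nu/2$.

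Let $(\Delta_u,\Delta_{cs})$ be the difference of two solutions in $N_q$. When $|\Delta_u|\ge|\Delta_{cs}|$,
$$|\Delta_u|'\ge3\nu|\Delta_u|,\qquad|\Delta_{cs}|'\le2\nu|\Delta_u| .$$
So this inequality persists and $|\Delta_u|$ grows exponentially. Hence each plane parallel to the unstable subspace meets the set in question in a set of diameter $O(e^{-\nu r})$. Fubini's theorem proves the claim.

Choose a small open sublevel set $N_0$ of $\Phi$ on which $\|X-A_k\|\le\varepsilon$. It is forward invariant, and its solutions converge to $q_0$. We may assume that $N_0$ and the balls $N_q$ are disjoint.

Outside $N_0$ and the half-radius balls of the $N_q$, we have $\Phi'\le-c$ on $\mathcal K$. So the total time which a solution spends in this outer region is bounded by a constant. Call a maximal time interval in some $N_q$ a *visit* if the solution meets the half-radius ball during it. Ending a visit takes at least a fixed time in the outer region. Hence the number of visits is at most a constant $L$.

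Fix $b>1$ and consider a solution which is late at time $t$. It has not yet entered $N_0$. One of the $2L+1$ intervals
$$(t_j,\,bt_j),\qquad t_j:=t\,b^{-j-1},\qquad0\le j\le2L,$$
contains no endpoint of a visit. For large $t$ this interval is too long to be spent in the outer region. It therefore lies inside a visit. So at time $t_j$ the solution is at a point which stays in some $N_q$ for the time $(b-1)t_j$.

On $\mathcal K$ the time $t_j$ map has Jacobian at least $e^{-C_1t_j}$, where $C_1$ bounds the divergence. The second claim now gives
$$p(t)\le C\sum_{j=0}^{2L}e^{(C_1-\nu(b-1))\,t_j}.$$
Choose $b$ with $\nu(b-1)>C_1$. Then $p(t)\le Ce^{-ct}$. The same estimate bounds the volume of all starts which have not entered $N_0$ by time $t$. So almost every solution enters $N_0$ and converges to $A_k$. ∎

*Example:* Take $m=k=1$, $n=2$ and $A=(1\ \ 0)$, so that $d=g=1$. Write $X=(x\ \ y)$ and $r^2:=x^2+y^2$. The flow $(*)$ is
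$$x'=x^2+r^2(1-2x),\qquad y'=y(x-2r^2).$$
On the negative $x$-axis it tends to the zero matrix, with $x\sim-1/(2t)$. Along this solution a small angle to the axis grows only like $t^{1/2}$. By Propositions 2 and 3, $p(t)=t^{-1/2+o(1)}$ and the expected convergence time is infinite. By Proposition 1, no smooth preconditioner does better than $t^{-2}$.

The corrected flow is
$$x'=2r^2(1-x),\qquad y'=y(1-2r^2).$$
It agrees with $(*)$ on the $x$-axis. Off the axis, the ratio $(1-x)/y$ is exactly a constant times $e^{-t}$. Every solution with $y(0)\ne0$ converges to $A$, and $p(t)$ decays exponentially.

## 5. Appendix: Asymptotic Phase

The following is a special case of the theory of stable foliations; see Fenichel (1974). A direct proof is short.

**Proposition 10. Asymptotic phase.** *Consider a smooth system, defined near the origin,*
$$y'=(\Lambda+\Lambda_1(y,z))\,y,\qquad z'=b(z)+b_1(y,z)\,y .$$
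*Assume that the eigenvalues of $\Lambda$ have negative real parts, that $\Lambda_1(0,0)=0$, and that $b(z)=O(|z|^2)$. Then there is an $r>0$, and for each small $y_0$ a diffeomorphism $\pi$ of $z$-space with $\pi-\mathrm{id}=O(|y_0|)$ in the $C^1$ norm, with the following property.*

*If the solution $\bar z$ of $\bar z'=b(\bar z)$ from $\pi(z_0)$ has $|\bar z|\le r$ on $[0,t]$, then the solution from $(y_0,z_0)$ stays within $C|y_0|$ of $(0,\bar z)$ on $[0,t]$.*

*Proof.* Choose an inner product and $\nu>0$ with $\langle\Lambda y,y\rangle\le-8\nu|y|^2$. Cut off $\Lambda_1$, $b$ and $b_1$, leaving them unchanged on the ball of radius $2r$. For small $r$ we can arrange that $\Lambda_1$ and $Db$ have operator norm at most $\nu$ everywhere. We work with the modified system. It has $|y(t)|\le|y_0|e^{-7\nu t}$.

Let $\partial$ denote the derivative with respect to $z_0$ in a unit direction. Then
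$$|\partial y|'\le-7\nu|\partial y|+C|y|\,(|\partial y|+|\partial z|),$$
$$|\partial z|'\le\nu|\partial z|+C|\partial y|+C|y|\,(|\partial y|+|\partial z|).$$
Gronwall's inequality, applied to $|\partial z|+(C/\nu)|\partial y|$, shows that this sum is $O(e^{\nu t})$. Since $\partial y(0)=0$, the first inequality then gives $|\partial y|=O(|y_0|e^{-6\nu t})$.

Let $\Psi_t$ be the flow of $b$. Its first and second derivatives are $O(e^{\nu|t|})$ and $O(e^{2\nu|t|})$. We have
$$\frac d{dt}\Psi_{-t}(z(t))=D\Psi_{-t}(z(t))\,b_1(y(t),z(t))\,y(t).$$
The right side is $O(|y_0|e^{-6\nu t})$, and its $\partial$-derivative is $O(|y_0|e^{-4\nu t})$. Hence $\pi(z_0):=\lim_{t\to\infty}\Psi_{-t}(z(t))$ exists, and $\pi-\mathrm{id}=O(|y_0|)$ in the $C^1$ norm. For small $y_0$, the map $\pi$ is therefore a diffeomorphism. Moreover,
$$|z(t)-\Psi_t(\pi(z_0))|\le e^{\nu t}\,|\Psi_{-t}(z(t))-\pi(z_0)|\le C|y_0|e^{-5\nu t}.$$
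If $|\bar z|\le r$ on $[0,t]$ and $y_0$ is small, the solution stays in the region where the system was not modified. ∎
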